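# SHARP LOWER BOUNDS FOR THE MORSE INDEX IN AN ℓ¹-PENALTY SCHEME FOR THE OPTIMAL CONTROL OF THE OBSTACLE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ℓ¹-penalty scheme of Hintermüller, Löbhard and Tber is considered for the obstacle problem of the Laplacian, with an $L^2$-tracking objective, bounded data and no control constraints. Its first order points can converge to spurious C-stationary points, where both multipliers of the complementarity constraint are negative. In dimension $n\ge2$, strong $H^1$-convergence of the states and adjoint states to such a point is shown to force the Morse index to grow faster than $\log\gamma$ for $n=2$, $\gamma^{1/2}$ for $n=3$, and $\gamma^{n/4}$ for $n\ge4$, where $\gamma$ is the penalty parameter. Examples with fixed data on the unit ball exceed these rates only by an arbitrarily slowly growing factor. For $n=1$ the index can stay bounded. For $n\ge2$, and without any convergence assumption, the same rates give the least order of the index at which the known bound $O(\gamma^{-2})$ on the complementarity residual can be attained with uniformly bounded data.

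*Mathematics Subject Classification.* 49K21, 49M41, 35P15, 90C33.

*Key words and phrases.* optimal control of variational inequalities, elastic mode, C-stationarity, Morse index, capacity.

## 1. Introduction

This paper studies the limitations of a penalty scheme for the optimal control problem

$$
\begin{aligned}
&\text{(1a)}&&\text{Minimize } J(y,u)=\tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\nu2\|u\|_{L^2(\Omega)}^2\\
&\text{(1b)}&&\text{over } (y,u,\xi)\in H_0^1(\Omega)\times L^2(\Omega)\times H^{-1}(\Omega)\\
&\text{(1c)}&&\text{subject to } -\Delta y=u+\xi+f,\quad y\ge0,\quad \xi\ge0,\\
&\text{(1d)}&&\text{and } \langle\xi,y\rangle=0.
\end{aligned}
$$

Here $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain, $\nu>0$, and $f,y_d\in L^\infty(\Omega)$. Hintermüller, Löbhard and Tber [9] move (1d) into the objective and consider, for growing $\gamma$, the auxiliary problem

$$
\text{Minimize } J_\gamma(y,u,\xi)=J(y,u)+\gamma\langle\xi,y\rangle\quad\text{subject to (1b), (1c).}\tag{2}
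$$

For bounded sequences of first order points of (2), they prove that $\gamma^2\langle\xi,y\rangle\le C$ and that the accumulation points solve a C-stationarity system [9, Prop. 2.7, Thm. 2.9].

If $y^*$ and $p^*$ are the limits of the states and adjoint states, the multipliers in that system are $\lambda^*=-\Delta p^*+y^*-y_d$ and $\mu^*=-p^*$. The sign condition $\langle\lambda^*,\mu^*\rangle\ge0$ allows both to be negative in the same place. We call the limit *spurious* if this happens, in the sense that

$$
\langle\lambda^*,p^*_+\rangle<0.\tag{3}
$$

This pairing vanishes at strongly stationary points, and also at M-stationary points in the sense of [14]. Since local minimizers of (1) are strongly stationary [12], a spurious limit is never a local minimizer.

In finite dimensions such limits are detected by curvature. Under a constraint qualification, Anitescu, Tseng and Wright [2] exclude them when the penalty method computes second order points. The C-index of Jongen, Rückmann and Shikhman [10] counts each pair of negative biactive multipliers once, and Shikhman and Lämmel [13] relate it to the Morse index in the Scholtes regularization. A single negative eigenvalue is enough to produce a spurious limit. For instance, the points $y=\xi=2/(2+\gamma)$ are saddle points of index one of $(y-1)^2+(\xi-1)^2+\gamma y\xi$ for $\gamma>2$.

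How to use second order information for (2) in function space is left open in [9, Sec. 2.3]. Second order conditions for (1) itself are studied in [4]. Limits of multipliers and of penalized derivatives are analyzed with capacity theory in [14, 8, 1]. We know of no earlier estimate for the growth of the Morse index with the penalty parameter.

We determine how many directions of negative curvature a strongly convergent sequence needs in order to have a spurious limit. Set

$$
\omega_n(\gamma)=\begin{cases}\log\gamma,&n=2,\\ \gamma^{1/2},&n=3,\\ \gamma^{n/4},&n\ge4,\end{cases}
\qquad \theta=\min\{1,4/n\}.
$$

For $n\ge2$ the results are the following.

- If the states and adjoint states of first order points $X_k$ converge strongly in $H_0^1(\Omega)$ to a spurious limit, then $\operatorname{ind}(X_k)/\omega_n(\gamma_k)\to\infty$ (Theorem 2.6). On the unit ball, with fixed bounded data, this quotient can diverge arbitrarily slowly (Theorem 3.4).
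- With no convergence assumption, $\operatorname{ind}(X_k)=o(\omega_n(\gamma_k))$ implies $\gamma_k^2\langle\xi_k,y_k\rangle\to0$, uniformly for bounded data (Theorem 2.5). In this uniform statement, $o$ cannot be replaced by $O$ (Theorem 3.4).

Thus both conclusions of [9] improve for saddle points of quite large index, and $\omega_n$ is the exact order at which these improvements end. For $n=1$ we construct spurious limits of points of index at most four.

The lower bounds are proved in Section 2. We localize truncations of the adjoint state and count the resulting directions with the annuli method of Korevaar [11] and of Grigor'yan, Netrusov and Yau [7]. Section 3 contains the examples. They place the contact force on small balls with the critical spacing of Cioranescu and Murat [5], a device used for complementarity sets in [8]. Section 4 gives two explicit examples that delimit the results.

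**Notation.** The norm and scalar product of $L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. The pairing of $H^{-1}(\Omega)$ with $H_0^1(\Omega)$ is $\langle\cdot,\cdot\rangle$. We write $w_\pm=\max\{\pm w,0\}$, so both parts are nonnegative. Functions on $\Omega$ are extended by zero, and integrals without a domain are taken over $\Omega$. The indicator of a set $E$ is $\mathbf 1_E$, and $G=(-\Delta)^{-1}:H^{-1}(\Omega)\to H_0^1(\Omega)$.

## 2. The Lower Bounds

Throughout this section we work in the following setting.

**Assumption 2.1.** The set $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain, $\nu>0$, $\gamma\ge2$, and $|f|,|y_d|\le M$ a.e. in $\Omega$.

Unless stated otherwise, constants $c,C>0$ depend only on $\Omega$, $\nu$ and $M$.

### 2.1. First Order Points and Their Index

As in [9, Prop. 2.6], $X=(y,u,\xi)$ is a *first order point* of (2) if there are $p\in H_0^1(\Omega)$ and $\vartheta\in H^{-1}(\Omega)$ with

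$$
\begin{aligned}
&\text{(4a)}&&-\Delta y=u+\xi+f,\qquad u=p/\nu,\\
&\text{(4b)}&&-\Delta p+y-y_d=\vartheta-\gamma\xi=:\lambda,\\
&\text{(4c)}&&y\ge0,\quad\vartheta\ge0,\quad\langle\vartheta,y\rangle=0,\\
&\text{(4d)}&&\tau:=\gamma y-p\ge0,\quad\xi\ge0,\quad\langle\xi,\tau\rangle=0.
\end{aligned}
$$

A *direction* is a triple $(z,v,\eta)$ in the space (1b) with $-\Delta z=v+\eta$. It is *free* if $X+t(z,v,\eta)$ satisfies (1c) for all small $|t|$. The free directions form a linear space on which the first derivative of $J_\gamma$ vanishes. The second derivative is

$$
\begin{aligned}
Q(z,v,\eta)&=\|z\|^2+\nu\|v\|^2+2\gamma\langle\eta,z\rangle\\
&=2\gamma\|\nabla z\|^2+(1-\gamma^2/\nu)\|z\|^2+\nu\|v-\gamma z/\nu\|^2 .
\end{aligned}\tag{5}
$$

The *Morse index* $\operatorname{ind}(X)$ is the largest dimension of a space of free directions on which $Q$ is negative definite. In finite dimensions this is the number of negative eigenvalues of the reduced Hessian. Local minimizers have index zero.

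By (5), $Q\ge0$ whenever $z$ is orthogonal to all Dirichlet eigenfunctions with eigenvalue below $\gamma/(2\nu)$. Weyl's law therefore gives

$$
\operatorname{ind}(X)\le C\gamma^{n/2}.\tag{6}
$$

We first collect uniform estimates. The bound on $\xi$ uses an argument of Lewy–Stampacchia type.

**Lemma 2.2.** *At a first order point, $y$, $p$ and $\xi$ are bounded in $L^\infty(\Omega)$ by $C$, and $p_+\le C\operatorname{dist}(\cdot,\partial\Omega)^\alpha$ for some $\alpha=\alpha(\Omega)>0$. The state is continuous in $\Omega$, and $p\in W^{2,s}_{\rm loc}(D)$ for all $s<\infty$, where $D=\{y>0\}$. With $\sigma=\gamma\xi\mathbf 1_D$ and $g=y_d-y$,*

$$
\Delta p=\sigma-g\ \text{ in }D,\qquad \gamma^2\langle\xi,y\rangle=\int p\sigma=-\langle\lambda,p_+\rangle.\tag{7}
$$

*For all nonnegative $\psi\in H^1(\mathbb R^n)$,*

$$
\int\sigma\psi+\int\nabla p_+\cdot\nabla\psi\le C\int\psi,\qquad \int\nabla p_-\cdot\nabla\psi\le C\int\psi.\tag{8}
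$$

*In particular, for all $\psi\in H^1(\mathbb R^n)$,*

$$
\int\sigma\le C,\qquad\|\nabla p_+\|\le C,\qquad\int\sigma|\psi|\le C\|\psi\|_{H^1(\mathbb R^n)}.\tag{9}
$$

*Proof.* By (4c), $\vartheta$ annihilates every element of $H_0^1(\Omega)$ whose modulus is bounded by a multiple of $y$. By (4d), the same holds for $\xi$ and $\tau$. Note that $p_+\le\gamma y$ and $p_-\le\tau$.

Let $H_\varepsilon(s)=\min\{s_+/\varepsilon,1\}$. For $w\in H_0^1(\Omega)$, $t\ge0$ and bounded nonnegative $\psi\in H^1(\mathbb R^n)$, the chain rule gives

$$
\liminf_{\varepsilon\to0}\,\langle-\Delta w,\psi H_\varepsilon(w-t)\rangle\ge\int\nabla(w-t)_+\cdot\nabla\psi.\tag{10}
$$

Test (4b) with $\psi H_\varepsilon(p)$. The term with $\vartheta$ vanishes and $g\le M$, so

$$
\limsup_{\varepsilon\to0}\gamma\langle\xi,\psi H_\varepsilon(p)\rangle+\int\nabla p_+\cdot\nabla\psi\le M\int\psi.\tag{11}
$$

Hence $p_+\le M\,G1$. The function $G1$ is Hölder continuous up to the boundary [6, Thm. 8.29], which proves the bounds on $p_+$.

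For $t=\|p_+\|_{L^\infty}$ we have $(y-t)_+\le\tau/\gamma$. Testing (4a) with $\psi H_\varepsilon(y-t)$ thus gives $-\Delta(y-t)_+\le C$, so $y\le C$. Next, testing (4b) with $\psi H_\varepsilon(-p)$ gives the second inequality in (8) for bounded $\psi$, and therefore $p_-\le C$.

To bound $\xi$, observe that for $w\ge0$ and bounded nonnegative $\psi\in H_0^1(\Omega)$, (10) implies

$$
\limsup_{\varepsilon\to0}\,\langle-\Delta w,\psi(1-H_\varepsilon(w))\rangle\le0.\tag{12}
$$

Fix $0\le\varphi\in C_c^\infty(\Omega)$. Apply (12) to $w=\tau$ and $\psi=\varphi H_\delta(y)$, using

$$-\Delta\tau=\gamma(u+f)-g+2\gamma\xi-\vartheta.$$

The term with $\vartheta$ vanishes, and so does $\langle\xi,\psi H_\varepsilon(\tau)\rangle$. We obtain $\langle\xi,\varphi H_\delta(y)\rangle\le C\int\varphi$. Applied to $w=y$ and $\psi=\varphi$, (12) gives

$$\limsup_{\delta\to0}\,\langle\xi,\varphi(1-H_\delta(y))\rangle\le C\int\varphi.$$

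Adding the two estimates shows that $0\le\xi\le C$.

Consequently $|\Delta y|\le C$, the state is continuous, and $\vartheta=0$ on the open set $D$. This gives the equation for $p$ in $D$ and its regularity. Since $\xi\tau=0$ a.e., we have $p=\gamma y$ a.e. on $\{\xi>0\}$. The identities in (7) follow, and the first term in (11) equals $\int\sigma\psi$. By density, (8) holds as stated. Finally, (9) follows by taking in (8) a function equal to $1$ on $\Omega$, then $p_+$, and then $|\psi|$. ∎

The adjoint state may change sign. Above a small level, it still obeys the gradient estimate of a nonnegative function with bounded Laplacian. The first step of the proof is a weak, elementary form of the two-phase estimates in [3].

**Lemma 2.3.** *There are $\beta=\beta(\Omega)>0$ and $\gamma_0=\gamma_0(\Omega,\nu,M)$ such that every first order point with $\gamma\ge\gamma_0$ satisfies*

$$|\nabla p|^2\le C\gamma p\quad\text{on }\{x\in D: p(x)\ge\gamma^{-\beta}\}.$$

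*Proof.* Fix $x$ and let $s_\pm(r)=\operatorname{ess\,sup}_{B_r(x)}p_\pm$. By (8), $-\Delta p_\pm\le C$ in $\mathbb R^n$. Choose $\kappa\in(0,1)$ with $(1-\kappa)^{-n}=3/2$.

One of the functions $p_\pm$ vanishes on at least half of $B_r(x)$. For that sign, the mean value inequality on the balls $B_{(1-\kappa)r}(x')$, $x'\in B_{\kappa r}(x)$, yields $s_\pm(\kappa r)\le\frac34s_\pm(r)+Cr^2$. Hence

$$(s_+s_-)(\kappa r)\le\tfrac34(s_+s_-)(r)+Cr^2.$$

Iterating, and decreasing $\alpha$ if necessary, we get $s_+(r)s_-(r)\le Cr^\alpha$ for $r\le1$.

Put $\beta=\alpha/5$ and $r=\gamma^{-1/2}$, and let $x\in D$ satisfy $t:=p(x)\ge\gamma^{-\beta}$. For large $\gamma$,

$$\operatorname{dist}(x,\partial\Omega)\ge c\gamma^{-1/5}>r,\qquad s_-(r)\le C\gamma^{\beta-\alpha/2}\le t.$$

If $w\ge0$ and $|\Delta w|\le K$ in $B_{2\rho}(x)$, then Harnack's inequality and the interior gradient estimate give

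$$w(x)\le C\Big(\inf_{B_\rho(x)}w+K\rho^2\Big),\qquad|\nabla w(x)|\le C\big(w(x)/\rho+K\rho\big).$$

Take $\rho=c\sqrt{t/\gamma}\le r/2$ with $c$ small. Since $y(x)\ge t/\gamma$ and $|\Delta y|\le C$, the first inequality shows that $B_\rho(x)\subset D$. On this ball, $p+t\ge0$ and $|\Delta p|\le C\gamma$. The second inequality, applied to $p+t$ with radius $\rho/2$, gives $|\nabla p(x)|\le C\sqrt{\gamma t}$. ∎

### 2.2. Counting Directions of Negative Curvature

For an annulus $A=\{r\le|x-x_0|<R\}$ with $0\le r<R$, write $2A=\{r/2\le|x-x_0|<2R\}$. We use the following case of [7, Thm. 1.1].

> For every finite non-atomic Borel measure $\mathfrak m$ on $\mathbb R^n$ and every $N\in\mathbb N$, there are annuli $A_1,\dots,A_N$ such that the sets $2A_i$ are pairwise disjoint and $\mathfrak m(A_i)\ge c_n\mathfrak m(\mathbb R^n)/N$ for all $i$. The constant $c_n>0$ depends only on $n$.

Both lower bounds will follow from the next proposition, with different choices of $\zeta$.

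**Proposition 2.4.** *Let $n\ge2$ and let $X$ be a first order point. Suppose that $\zeta\in H_0^1(\Omega)$ satisfies $0\le\zeta\le1$, is bounded by some multiple of $y$, and solves*

$$\Delta\zeta=b\sigma+e\quad\text{in }\Omega,$$

*where $0\le b\in L^\infty(\Omega)$, $e\in L^2(\Omega)$ and $\|e_-\|\le\gamma^{1/10}$. Then*

$$
\int b\zeta\sigma\le C\,\frac{\|e\|^2}{\gamma}+C\left(\frac{1+\operatorname{ind}(X)}{\omega_n(\gamma)}\right)^{\theta},\tag{13}
$$

*with $C$ depending only on $\Omega$ and $\nu$.*

*Proof.* Let $d\mathfrak m=b\zeta\sigma\,dx$ and assume that $m:=\mathfrak m(\mathbb R^n)>0$. For Lipschitz $\psi$, testing the equation for $\zeta$ with $\psi^2\zeta$ and using Young's inequality gives

$$
\frac12\int\psi^2|\nabla\zeta|^2+\int\psi^2\,d\mathfrak m\le2\int|\nabla\psi|^2+\int\psi^2e_-.\tag{14}
$$

*Step 1: directions.* For $\phi\in C_c^\infty(\mathbb R^n)$ with $0\le\phi\le1$, put

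$$z=\phi\zeta,\qquad\eta=-\phi b\sigma,\qquad v=-\zeta\Delta\phi-2\nabla\phi\cdot\nabla\zeta-\phi e.$$

Then $-\Delta z=v+\eta$. The direction is free, because $|z|$ and $|\eta|$ are bounded by multiples of $y$ and $\xi$, respectively. Denote the value of $Q$ on it by $Q[\phi]$.

Taking $\psi=\partial_j\phi$ in (14) and summing over $j$, we find

$$\int|\nabla\phi|^2|\nabla\zeta|^2\le4\int|D^2\phi|^2+2\int|\nabla\phi|^2e_-.$$

Therefore

$$
Q[\phi]\le C\int\big(|D^2\phi|^2+|\nabla\phi|^4\big)+C\int_{\Omega\cap\operatorname{supp}\phi}(1+e^2)-2\gamma\int\phi^2\,d\mathfrak m.\tag{15}
$$

Cutoffs with disjoint supports give $Q$-orthogonal directions. In any family of such cutoffs, at most $\operatorname{ind}(X)$ members have $Q[\phi]<0$.

*Step 2: small balls for $n\le3$.* Let $r_0=\gamma^{-1/2}$ if $n=3$, and $r_0=\gamma^{-1/4}$ if $n=2$. For every $x_0\in\mathbb R^n$,

$$
\mathfrak m(B_{r_0}(x_0))\le C/\omega_n(\gamma),\qquad r_0^{n-4}/\gamma\le C/\omega_n(\gamma).\tag{16}
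$$

The second bound is immediate. For the first we use (14). If $n=3$, a cutoff between the radii $r_0$ and $2r_0$ gives the bound $Cr_0+C\gamma^{1/10}r_0^{3/2}$. If $n=2$, the logarithmic cutoff between $r_0$ and $\gamma^{-1/8}$ gives $C/\log\gamma+C\gamma^{1/10-1/8}$.

*Step 3: choice of an annulus.* Let $N=N_0(1+\operatorname{ind}(X))$, with an integer $N_0\ge4$ to be fixed in terms of $\Omega$. Take the annuli $A_i$ provided by [7], with centers $x_i$ and outer radii $R_i$.

Each $A_i$ contains a point $x\in\Omega\setminus\{x_i\}$. Consider the open ball of diameter $\min\{R_i,1\}$ that touches $\partial B_{|x-x_i|}(x_i)$ from outside at $x$. It lies in $2A_i$ and within distance $1$ of $\Omega$. Comparing volumes gives $\sum_i\min\{R_i,1\}^n\le C_\Omega$. We fix $N_0>4C_\Omega$.

Let $A_i'=A_i\setminus B_{r_0}(x_i)$ if $n\le3$, and $A_i'=A_i$ if $n\ge4$. Choose radial cutoffs $\phi_i$ that equal $1$ on $A_i'$ and are supported in $2A_i$, with $\phi_i=0$ if $A_i'$ is empty. By scaling, we can arrange that

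$$
\int\big(|D^2\phi_i|^2+|\nabla\phi_i|^4\big)\le\begin{cases}Cr_0^{n-4},&n\le3,\\ CR_i^{n-4},&n\ge4.\end{cases}
$$

Each of the three conditions

$$R_i^n\le\frac{4C_\Omega}N,\qquad\int_{\Omega\cap2A_i}(1+e^2)\le\frac{4(|\Omega|+\|e\|^2)}N,\qquad Q[\phi_i]\ge0$$

fails for at most $N/4$ indices. Hence some $i$ satisfies all three. For this $i$, (15) and (16) yield

$$
\frac{c_nm}N\le\mathfrak m(A_i)\le C\,\frac{1+\|e\|^2}{\gamma N}+\begin{cases}C/\omega_n(\gamma),&n\le3,\\ CN^{4/n-1}/\gamma,&n\ge4.\end{cases}
$$

Multiplying by $N$ gives (13), since $1/\gamma\le C\omega_n(\gamma)^{-\theta}$. ∎

### 2.3. Growth of the Index

We begin with an estimate for a single first order point.

**Theorem 2.5.** *Let $n\ge2$ and let Assumption 2.1 hold. Every first order point $X=(y,u,\xi)$ of (2) satisfies*

$$
\gamma^2\langle\xi,y\rangle\le\frac C{\log\gamma}+C\left(\frac{1+\operatorname{ind}(X)}{\omega_n(\gamma)}\right)^\theta .\tag{17}
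$$

*In particular, for every $\varepsilon>0$ and all sufficiently large $\gamma$, the inequality $\gamma^2\langle\xi,y\rangle\ge\varepsilon$ implies $\operatorname{ind}(X)\ge c\,\varepsilon^{1/\theta}\omega_n(\gamma)$.*

*Proof.* By (7) and (9), the left-hand side of (17) is at most $C$, so we may assume that $\gamma$ is large. Let $s=\gamma^{-\beta/2}$ and $L=\log(1/s)$. Since $\int_{s^2}^s(Lt)^{-1}dt=1$, there is a smooth convex function $\Phi$ with

$$\Phi=0\text{ on }(-\infty,s^2],\qquad\Phi'=1\text{ on }[s,\infty),\qquad\Phi''(t)\le\frac2{Lt}\text{ for }t>0.$$

It satisfies $0\le\Phi(t)\le t_+$ and $\Phi(t)\Phi'(t)\ge t-s$.

Let $C_1$ be the bound for $|p|$ from Lemma 2.2 and put $\zeta=\Phi(p)/C_1$. Then $0\le\zeta\le1$ and $\zeta\le\gamma y/C_1$. Moreover, $\zeta$ vanishes outside $\{y\ge s^2/\gamma\}$, which is closed in $\Omega$ and contained in $D$. By (7),

$$C_1\Delta\zeta=\Phi'(p)\sigma-\Phi'(p)g+e_1,\qquad e_1=\Phi''(p)|\nabla p|^2\ge0.$$

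Lemma 2.3 gives $e_1\le C\gamma/L$, and (8) with $\psi=\Phi'(p)$ gives $\int e_1\le C$. Hence $\|e_1\|^2\le C\gamma/L$.

Proposition 2.4 now applies with $b=\Phi'(p)/C_1$, $\|e_-\|\le C$ and $\|e\|^2\le C\gamma/\log\gamma$. Since

$$\gamma^2\langle\xi,y\rangle=\int p\sigma\le C_1^2\int b\zeta\sigma+s\int\sigma,$$

estimate (17) follows from (13) and (9). ∎

If the adjoint states converge strongly, we can subtract a smooth approximation from $p$ and amplify the remainder. This gains an unbounded factor.

**Theorem 2.6.** *Let $n\ge2$ and let Assumption 2.1 hold. Let $X_k$ be first order points of (2) for fixed data and parameters $\gamma_k\to\infty$. Suppose that $y_k\to y^*$ and $p_k\to p^*$ strongly in $H_0^1(\Omega)$, and that the limit is spurious in the sense of (3). Then*

$$\lim_{k\to\infty}\frac{\operatorname{ind}(X_k)}{\omega_n(\gamma_k)}=\infty.$$

*Proof.* By (7) and the strong convergence, $\int p_k\sigma_k\to-\langle\lambda^*,p^*_+\rangle>0$. Since $p_k\le C$ and $\int\sigma_k\le C$, there are $t,c_1>0$ such that, for large $k$,

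$$
\int_{\{p_k\ge3t\}}\sigma_k\ge2c_1.\tag{18}
$$

Fix a smooth convex function $\Psi$ that vanishes on $(-\infty,-2]$, is affine on $[-1,\infty)$, and has $\Psi(1)=1$. Then $\Psi\Psi'\ge c_2>0$ on $[-1,\infty)$. Fix also a smooth function $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,t]$ and $\chi=1$ on $[2t,\infty)$.

Let $0<\varepsilon<t/4$. Let $q_k$ be the convolution of $(p_k)_+$ with a standard radial mollifier of radius $\delta$, and put $w_k=(p_k)_+-q_k$. By (8) and the mean value inequality, $w_k\le C\delta^2$. As $(p_k)_+$ converges in $H^1(\mathbb R^n)$, we also have $\sup_k\|w_k\|_{H^1(\mathbb R^n)}\to0$ for $\delta\to0$. In view of (9), we can fix $\delta$ so that, for all $k$,

$$
w_k\le\varepsilon,\qquad\|\nabla w_k\|\le\varepsilon^2,\qquad\int_{\{w_k<-\varepsilon\}}\sigma_k\le\frac1\varepsilon\int|w_k|\sigma_k\le c_1.\tag{19}
$$

Set $\chi_k=\chi(q_k)$ and $\zeta_k=\chi_k\Psi(w_k/\varepsilon)$. Then $0\le\zeta_k\le1$, and $\zeta_k$ vanishes outside $\{p_k\ge t/2\}$. By Lemma 2.2, this set is a compact subset of $\{y_k>0\}$. Thus $\zeta_k\in H_0^1(\Omega)$ and $\zeta_k\le2\gamma_ky_k/t$.

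Omitting the argument $w_k/\varepsilon$ of $\Psi$, we have $\Delta\zeta_k=b\sigma_k+e_0+e_1$, where

$$
\begin{aligned}
b&=\varepsilon^{-1}\chi_k\Psi',\qquad e_1=\varepsilon^{-2}\chi_k\Psi''|\nabla w_k|^2\ge0,\\
e_0&=-\varepsilon^{-1}\chi_k\Psi'\,(g_k+\Delta q_k)+2\varepsilon^{-1}\Psi'\,\nabla\chi_k\cdot\nabla w_k+\Psi\,\Delta\chi_k.
\end{aligned}
$$

For fixed $\varepsilon$ and $\delta$, the norm $\|e_0\|$ is bounded independently of $k$. For large $k$, Lemma 2.3 gives $|\nabla w_k|^2\le C\gamma_k$ on $\{p_k\ge t/2\}$. Hence

$$\|e_1\|^2\le C\varepsilon^{-4}\gamma_k\|\nabla w_k\|^2\le C\gamma_k,$$

with $C$ independent of $\varepsilon$ and $\delta$.

On $\{p_k\ge3t,\ w_k\ge-\varepsilon\}$ we have $q_k\ge2t$, and so $b\zeta_k\ge c_2/\varepsilon$. By (18), (19) and Proposition 2.4,

$$\frac{c_1c_2}\varepsilon\le C+C\liminf_{k\to\infty}\left(\frac{1+\operatorname{ind}(X_k)}{\omega_n(\gamma_k)}\right)^\theta.$$

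Letting $\varepsilon\to0$ proves the assertion. ∎

## 3. Sharpness of the Bounds

In this section $\Omega$ is the unit ball of $\mathbb R^n$, $n\ge1$, and $\nu>0$ is arbitrary. Constants $c,C$ depend only on $n$ and $\nu$. We write

$$d(x)=1-|x|^2,\quad S_r=\{|x|=r\},\quad T(r,\ell)=\{x:\big||x|-r\big|<\ell\},\quad I=[\tfrac25,\tfrac35].$$

The uniform probability measure on $S_r$ is denoted by $\delta_r$.

### 3.1. A Continuum of Spurious Points

We first construct smooth data for which every sphere $S_r$, $r\in I$, is the contact set of a spurious point. This will let us modify the data near different spheres independently.

**Lemma 3.1.** *There are $f_0,y_0\in C^\infty(\overline\Omega)$ and a continuous map*

$$I\ni r\mapsto(m_r,y^r,p^r)\in(0,\infty)\times\big(C^1(\overline\Omega)\cap H_0^1(\Omega)\big)\times H_0^1(\Omega)$$

*such that*

$$
-\Delta y^r=p^r/\nu+f_0,\qquad-\Delta p^r+y^r-y_0=-m_r\delta_r.\tag{20}
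$$

*Moreover, $\|y^r\|_{C^2(\overline\Omega)}\le C$, $p^r\ge d$, and $y^r=0$ on $S_r$. For every $\ell>0$, the quotient $y^r/d$ has a positive lower bound on $\Omega\setminus T(r,\ell)$.*

*Proof.* Equip $H^2(\Omega)\cap H_0^1(\Omega)$ with the scalar product $[Y,Z]=\nu(\Delta Y,\Delta Z)+(Y,Z)$. For $0<r<1$, let $Y_r$ be the Riesz representative of $\delta_r$. It is radial, and

$$P_r:=-\nu\Delta Y_r=G\delta_r-GY_r.$$

The explicit formula for $G\delta_r$ shows that it is Lipschitz, locally uniformly in $r$. It also depends continuously on $r$ in $H_0^1(\Omega)$ and in $L^\infty(\Omega)$. By elliptic regularity, $P_r$ is Lipschitz and $Y_r\in C^2(\overline\Omega)$, locally uniformly in $r$. The pair $(Y_r,P_r)$ is continuous in $r$ with values in $C^1(\overline\Omega)\times H_0^1(\Omega)$.

We claim that $\Theta(r)=[Y_r,Y_r]^{1/2}$ is smooth. The radial solutions of $\nu\Delta^2Y+Y=0$ on $\mathbb R^n\setminus\{0\}$ form a four-dimensional space. Let $V_0$ consist of those that are smooth at the origin, and $V_1$ of those with $Y=\Delta Y=0$ on $S_1$. Every $Y\in V_0\cap V_1$ has $[Y,Y]=0$, so the sum $V_0+V_1$ is direct.

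Now $Y_r$ equals some $U_r^0\in V_0$ inside $S_r$ and some $U_r^1\in V_1$ outside. At radius $r$, the difference $U_r^1-U_r^0$ has the Cauchy data $(0,0,0,1/(\nu|S_r|))$, so it depends smoothly on $r$. Since the sum is direct, so does $U_r^0$. As $\Theta(r)^2>0$ is the value of $U_r^0$ on $S_r$, the claim follows.

Put $m_r=1/\Theta(r)$. For $0<|x|<1$, the Cauchy–Schwarz inequality gives

$$m_rY_r(x)=m_r[Y_r,Y_{|x|}]\le\Theta(|x|).$$

Equality holds exactly for $|x|=r$, because $\delta_r$ and $\delta_s$ are linearly independent for $r\ne s$.

Choose $C_1$ with $m_r(|Y_r|+|P_r|)\le(C_1-1)d$ for all $r\in I$. Let $\chi\in C_c^\infty(\Omega\setminus\{0\})$ satisfy $0\le\chi\le1$, with $\chi=1$ for $\frac14\le|x|\le\frac34$. Define

$$W=\chi\,\Theta(|\cdot|)+(1-\chi)C_1d,\qquad y^r=W-m_rY_r,\qquad p^r=C_1d-m_rP_r.$$

Then (20) holds with $f_0=-\Delta W-C_1d/\nu$ and $y_0=W+2nC_1$. The sign properties follow from the choice of $C_1$ and from

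$$y^r=\chi\,\big(\Theta(|\cdot|)-m_rY_r\big)+(1-\chi)(C_1d-m_rY_r).\qquad∎$$

### 3.2. Contact Forces with Small Index

For compact $E\subset\Omega$, let $\iota(\gamma,E)$ be the largest dimension of a space of directions with $\operatorname{supp}\eta\subset E$ on which $Q$ is negative definite. For a free direction, $\xi\pm t\eta\ge0$ for some $t>0$. Consequently,

$$
\operatorname{supp}\xi\subset E\quad\Longrightarrow\quad\operatorname{ind}(X)\le\iota(\gamma,E).\tag{21}
$$

**Lemma 3.2.** *Let $r\in I$ and $0<\varepsilon<1/10$. There are $K$ and $\gamma_\varepsilon\ge1/\varepsilon$ with the following property. For every $\gamma\ge\gamma_\varepsilon$, there is a finite union $E\subset T(r,\varepsilon)$ of closed balls and a function $0\le\sigma\le\gamma$ such that $\{\sigma>0\}=E$, $\int\sigma=m_r$, and*

$$
\|G(\sigma-m_r\delta_r)\|_{L^\infty}+\|\nabla G(\sigma-m_r\delta_r)\|\le\varepsilon.\tag{22}
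$$

*Furthermore, $\iota(\gamma,E)\le K\omega_n(\gamma)$ if $n\ge2$, and $\iota(\gamma,E)\le4$ if $n=1$.*

*Proof.* All balls have radius $\rho=c_0\gamma^{-1/2}$, where $c_0=c_0(n,\nu)$ is fixed in Step 2. Since

$$\|\nabla G(\sigma-m_r\delta_r)\|^2\le2m_r\|G(\sigma-m_r\delta_r)\|_{L^\infty},$$

it suffices for (22) to make the first term arbitrarily small.

*Step 1: construction.* If $n=1$, take the two intervals of radius $\rho$ around $\pm r$, and let $\sigma=m_r/(4\rho)$ on them. For large $\gamma$, we have $\sigma\le\gamma$ and (22) holds.

Let $n\ge2$. First spread the mass $m_r$ with constant density $\Lambda$ over a shell $T(r,\varepsilon')$, where $\varepsilon'<\varepsilon/2$, and call the resulting function $\sigma_0$. For small $\varepsilon'$, the potential $G(\sigma_0-m_r\delta_r)$ is uniformly as small as we wish. Fix such an $\varepsilon'$.

Put $\mathrm c(\rho)=\rho^{n-2}$ for $n\ge3$, and $\mathrm c(\rho)=1/\log(1/\rho)$ for $n=2$. For a small $\kappa>0$, define $h$ by

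$$h^n=\kappa\,\mathrm c(\rho).$$

Then $h\to0$ and $\rho/h\to0$ as $\gamma\to\infty$. In a grid of width $h$, let $F_1,\dots,F_N$ be the cubes in which $\sigma_0$ has positive mass, and let $x_i$ be their centers. For large $\gamma$ we have $B_{2\rho}(x_i)\subset F_i\subset T(r,\varepsilon)$ and $N\le Ch^{-n}$.

Define $\sigma$ by redistributing the mass of $\sigma_0$ in each $F_i$ uniformly over $\overline B_\rho(x_i)$, and let $E$ be the union of these balls. Then $\sigma\le C\Lambda\kappa\rho^{-2}\le\gamma$ if $\kappa$ is small.

Consider the Newtonian potential of $\sigma-\sigma_0$ at $x\in\overline\Omega$. The two functions have equal mass in every cube. A cube at distance at least $h$ from $x$ therefore contributes at most $C\Lambda h^{n+1}\operatorname{dist}(x,F_i)^{1-n}$, and these terms sum to at most $C\Lambda h$. There are at most $C$ other cubes, and each contributes at most $C\Lambda h^n/\mathrm c(\rho)=C\Lambda\kappa$. By the maximum principle,

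$$\|G(\sigma-\sigma_0)\|_{L^\infty}\le C\Lambda(h+\kappa).$$

We obtain (22) by fixing $\kappa$ small and then taking $\gamma$ large.

*Step 2: the index.* Let $(z,v,\eta)$ be a direction with $\operatorname{supp}\eta\subset E$, and put $w=Gv$. Then $z=w+G\eta$ and $\|D^2w\|\le C\|v\|$. Let $\chi$ be a cutoff that equals $1$ near $E$, is supported in the balls $B_{2\rho}(x_i)$, and has $|\nabla\chi|\le2/\rho$. Then

$$\langle\eta,z\rangle=\|\nabla G\eta\|^2+\langle\eta,\chi w\rangle\ge-\tfrac14\|\nabla(\chi w)\|^2.$$

Hence

$$
Q\ge\nu\|v\|^2-C\gamma\sum_i\mathcal E_i(w),\qquad \mathcal E_i(w)=\int_{B_{2\rho}(x_i)}\big(\rho^{-2}w^2+|\nabla w|^2\big).\tag{23}
$$

Suppose that $n\le4$. Require $w$ and $\nabla w$ to have mean zero on every $B_{2\rho}(x_i)$. These are $(n+1)N$ linear conditions. Under them, Poincaré's inequality gives $\sum_i\mathcal E_i(w)\le C\rho^2\|D^2w\|^2$. Thus $Q\ge(\nu-Cc_0^2)\|v\|^2\ge0$ for small $c_0$, and $\iota(\gamma,E)\le(n+1)N$. This bound equals $4$ for $n=1$. For $n=2,3,4$ it is at most $C/(\kappa\,\mathrm c(\rho))\le K\omega_n(\gamma)$.

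Suppose that $n\ge5$. On $F_i$, write $w=\pi_i+w_i$, where $\pi_i$ is the $L^2(F_i)$-projection of $w$ onto the affine functions. The scale-invariant Sobolev–Poincaré inequality reads

$$\|w_i\|_{L^{2n/(n-4)}(F_i)}+\|\nabla w_i\|_{L^{2n/(n-2)}(F_i)}\le C\|D^2w\|_{L^2(F_i)}.$$

By Hölder's inequality, $\mathcal E_i(w_i)\le C\rho^2\|D^2w\|_{L^2(F_i)}^2$. On $F_i$ we also have $|\pi_i|+h|\nabla\pi_i|\le Ch^{-n/2}\|w\|_{L^2(F_i)}$, so

$$\mathcal E_i(\pi_i)\le C\rho^{n-2}h^{-n}\|w\|_{L^2(F_i)}^2=C\kappa^{-1}\|w\|_{L^2(F_i)}^2.$$

For small $c_0$, (23) yields

$$Q\ge\frac\nu2\|\Delta w\|^2-C\gamma\kappa^{-1}\|w\|^2.$$

This is nonnegative if $w$ is orthogonal to all Dirichlet eigenfunctions with eigenvalue at most $C(\gamma/\kappa)^{1/2}$. By Weyl's law, there are at most $K\gamma^{n/4}$ of these. ∎

### 3.3. Construction of the Data

A bounded change of the data in a thin shell turns these forces into exact first order points.

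**Proposition 3.3.** *There is $C_*=C_*(n,\nu)$ with the following property. Let $r\in I$, $0<\ell<1/10$ and $\kappa>0$. Then there is $K$ such that, for every sufficiently large $\gamma$, one can find $Z\in C^1(\overline\Omega)$ with*

$$\operatorname{supp}Z\subset T(r,2\ell),\qquad\|Z\|_{C^1}\le\kappa,\qquad\|\Delta Z\|_{L^\infty}\le C_*,$$

*and a first order point for the data $f=f_0-\Delta Z$, $y_d=y_0+Z$, such that:*

1. *$\|y-y^r\|_{H_0^1}+\|p-p^r\|_{H_0^1}\le\kappa$ and $\gamma^2\langle\xi,y\rangle\ge m_r/4$;*
2. *$\vartheta=0$, $y>0$ in $\Omega$, and $\min\{y,\tau/\gamma\}\ge y^r/2$ on $\Omega\setminus T(r,\ell)$;*
3. *$\{\xi>0\}=\{x\in\Omega:\tau(x)=0\}$ is a compact set $E\subset T(r,\ell)$, with $\iota(\gamma,E)\le K\omega_n(\gamma)$ for $n\ge2$ and $\iota(\gamma,E)\le4$ for $n=1$.*

*Proof.* Take $\varepsilon<\ell/2$, $\gamma\ge\gamma_\varepsilon$, and $\sigma$, $E$ from Lemma 3.2. All limits below refer to $\varepsilon\to0$ and are uniform in $\gamma\ge\gamma_\varepsilon$.

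Put $\xi=\sigma/\gamma$. Since $0\le\xi\le1$ and $\int\xi=m_r/\gamma$, we have $\xi\to0$ in every $L^s(\Omega)$, $s<\infty$. Let $(\tilde y,p)\in H_0^1(\Omega)^2$ solve

$$
-\Delta\tilde y=p/\nu+\xi+f_0,\qquad-\Delta p+\tilde y-y_0=-\sigma.\tag{24}
$$

This linear system is coercive once the second equation is divided by $\nu$. By (20) and (22), $Y=\tilde y-y^r$ and $P=p-p^r$ tend to zero in $H_0^1(\Omega)$. They satisfy

$$Y=G(P/\nu+\xi),\qquad P=G(m_r\delta_r-\sigma)-GY.$$

Repeated $L^s$-estimates give $P\to0$ uniformly and $Y\to0$ in $C^1(\overline\Omega)$, with $|\Delta Y|\le C$ for small $\varepsilon$. By (24), also $|\Delta p|/\gamma\le C$ and $p/\gamma\to0$ in $C^1(\overline\Omega)$.

Fix a smooth function $H:\mathbb R\to[0,1]$ with $H=0$ on $[-1,1]$ and $H=1$ outside $[-2,2]$. Choose a smooth $\varphi\ge0$ that vanishes exactly on $E$ and has $\|\varphi\|_{C^2(\overline\Omega)}\le\varepsilon$. Put

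$$\hat\tau=y^r\,H\big((|\cdot|-r)/\varepsilon\big)+\varphi.$$

Then $\hat\tau\ge0$, and it vanishes exactly on $E$. The nonnegative function $y^r$ vanishes on $S_r$ and is bounded in $C^2$. Hence $y^r\le C\varepsilon^2$ and $|\nabla y^r|\le C\varepsilon$ on $T(r,2\varepsilon)$. It follows that $\hat\tau\to y^r$ in $C^1$ and $|\Delta\hat\tau|\le C$. Therefore

$$B:=\hat\tau+p/\gamma-\tilde y\to0\ \text{ in }C^1(\overline\Omega),\qquad|\Delta B|\le C,$$

with $C$ independent of $r$, $\ell$ and $\varepsilon$.

Fix a smooth cutoff $0\le\chi\le1$ that is supported in $T(r,2\ell)$ and equals $1$ on $T(r,\ell)$. Set $Z=\chi B$, $y=\tilde y+Z$ and $u=p/\nu$. For small $\varepsilon$, the function $Z$ has the stated properties with $C_*=C+1$. Equations (4a) and (4b) hold with $\vartheta=0$, and

$$\tau/\gamma=y-p/\gamma=\chi\hat\tau+(1-\chi)(\tilde y-p/\gamma).$$

On $T(r,\ell)$ we have $\tau/\gamma=\hat\tau$. There $p^r\ge d\ge1/2$, so $p\ge1/4$ for small $\varepsilon$. This gives $y>0$ on $T(r,\ell)$ and $\gamma^2\langle\xi,y\rangle=\int p\sigma\ge m_r/4$.

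The functions $y-y^r$ and $\tau/\gamma-y^r$ tend to zero in $C^1(\overline\Omega)$ and vanish on $\partial\Omega$. Their quotients by $d$ thus tend to zero uniformly. By the last assertion of Lemma 3.1, the bound in 2 holds for small $\varepsilon$. Now (4c) and (4d) follow, and fixing $\varepsilon$ small enough proves all assertions. ∎

We can now show that neither lower bound can be improved.

**Theorem 3.4.** *Let $\Omega$ be the unit ball of $\mathbb R^n$ and let $\nu>0$.*

(a) *Let $n\ge2$, and let $a$ be any function with $a(\gamma)\to\infty$ as $\gamma\to\infty$. There are fixed data $f,y_d\in L^\infty(\Omega)$, parameters $\gamma_k\to\infty$ and first order points $X_k$ of (2) such that $(y_k,p_k)$ converges strongly in $H_0^1(\Omega)^2$ to a spurious limit, and*

$$\operatorname{ind}(X_k)\le a(\gamma_k)\,\omega_n(\gamma_k).$$

(b) *For $n=1$, the same holds with $\operatorname{ind}(X_k)\le4$.*

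(c) *Let $n\ge2$. There are $M,c,K>0$ such that, for every sufficiently large $\gamma$, problem (2) with suitable data bounded by $M$ has a first order point with $\gamma^2\langle\xi,y\rangle\ge c$ and $\operatorname{ind}(X)\le K\omega_n(\gamma)$. Here the data may depend on $\gamma$.*

*Proof.* Part (c) follows from (21) and Proposition 3.3 with fixed $r$, $\ell$ and $\kappa$.

For (a) and (b), let $r_k=\frac12+2^{-k}/10$ and $\ell_k=2^{-k}/100$ for $k\ge1$. The closures of the shells $T_k=T(r_k,2\ell_k)$ are pairwise disjoint and do not meet $S_{1/2}$. By Lemma 3.1 and compactness,

$$c_k:=\inf\{y^{r_j}(x):\ j\ne k,\ x\in T_k\}>0.$$

Apply Proposition 3.3 with $r_k$, $\ell_k$ and $\kappa_k=\min\{2^{-k},c_k/4\}$, and let $K_k$ be the resulting constant. Choose an admissible $\gamma_k\ge k+1$, which in case (a) also satisfies $a(\gamma_k)\ge K_k$. Denote the objects obtained by $Z_k$, $(\hat y_k,u_k,\xi_k)$, $p_k$ and $E_k$.

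The series $Z=\sum_kZ_k$ converges in $C^1(\overline\Omega)$. Its terms have disjoint supports, so $\Delta Z=\sum_k\Delta Z_k$ is bounded by $C_*$. Define

$$f=f_0-\Delta Z,\qquad y_d=y_0+Z,\qquad y_k=\hat y_k+Z-Z_k,\qquad X_k=(y_k,u_k,\xi_k).$$

For these data, $X_k$ satisfies (4a) and (4b) with the adjoint state $p_k$ and $\vartheta_k=0$.

The state $y_k$ differs from $\hat y_k$ only in the shells $T_j$ with $j\ne k$. In such a shell,

$$\min\{y_k,\ y_k-p_k/\gamma_k\}\ge\tfrac12y^{r_k}-|Z_j|\ge c_j/4>0.$$

Hence (4c) and (4d) hold as well, and $X_k$ is a first order point. The index bounds follow from (21).

Finally, $y_k\to y^*=y^{1/2}+Z$ and $p_k\to p^*=p^{1/2}$ in $H_0^1(\Omega)$, where the superscript refers to $r=1/2$. By (20), $\lambda^*=-m_{1/2}\delta_{1/2}$. Since $p^*\ge3/4$ on $S_{1/2}$, we get $\langle\lambda^*,p^*_+\rangle\le-\frac34m_{1/2}<0$. ∎

**Remark 3.5.** The parameters $\gamma_k$ can be selected from any prescribed unbounded set, for instance from the geometric sequence used in [9, Alg. 1].

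The examples also satisfy strict complementarity: in $\Omega$ we have $y_k>0$ and $\{\tau_k=0\}=\{\xi_k>0\}=E_k$. Every tangent direction of (2) along which the first derivative vanishes therefore has $\operatorname{supp}\eta\subset E_k$. Consequently, Theorems 2.5, 2.6 and 3.4 remain true if the index is taken on the linear span of the whole critical cone.

## 4. Two Explicit Examples

Let $\Omega$ be the unit ball, and let $(\Lambda_j,\varphi_j)$ be its Dirichlet eigenpairs, with $\varphi_1>0$. The first example shows that spurious limits also occur at the largest order of the index permitted by (6).

**Example 4.1.** Let $f=-\varphi_1/\nu$ and $y_d=2\Lambda_1\varphi_1$. Put

$$p=c_\gamma\varphi_1,\qquad y=p/\gamma,\qquad\gamma\xi=y_d-y-\Lambda_1p,\qquad\vartheta=0.$$

Equation (4a) becomes a linear equation for $c_\gamma$, whose solution tends to $1$. Thus (4) holds for large $\gamma$. The limit has $p^*=\varphi_1$ and $\lambda^*=-\Lambda_1\varphi_1$, so it is spurious.

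Every $|\varphi_j|$ is bounded by a multiple of $\varphi_1$. The directions with $z=\varphi_j$ and $v=\gamma\varphi_j/\nu$ are therefore free. They are $Q$-orthogonal, and by (5) they have $Q<0$ when $2\gamma\Lambda_j<\gamma^2/\nu-1$. Hence the index is of exact order $\gamma^{n/2}$.

The second example shows that the lower bounds do not extend to the control constraints admitted in [9].

**Example 4.2.** Add the constraint $u\le0$, and let $f=0$ and $y_d=\varphi_1$. Then

$$u=0,\qquad y=\frac{\varphi_1}{1+2\gamma\Lambda_1},\qquad\xi=\Lambda_1y,\qquad p=\gamma y,\qquad\vartheta=0$$

solves the first order system [9, (10)]. Every free direction has $v=0$, so $Q=\|z\|^2+2\gamma\|\nabla z\|^2$ and the index is zero. Nevertheless, $p\to\varphi_1/(2\Lambda_1)$ and $\lambda\to-\varphi_1/2$ strongly, so (3) holds.

Two questions are not addressed here. Theorem 2.6 makes no statement when the adjoint states converge only weakly. Also, the function $f$ in Theorem 3.4 is merely bounded, and we do not know whether smooth data force a faster growth of the index.
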